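\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{Kol}}}

\title{Total variation rates for the quadratic matching cost\\ on the flat torus}
\author{Claude}
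\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W_n$ be the squared $2$-Wasserstein distance between Haar measure on $\T^d$ and the empirical measure of $n$ independent uniform points. Feng ($d\ge5$) and Feng and Mordant ($d=4$) showed that the standardized cost $\overline W_n$ converges weakly to a Gaussian law. For every $d\ge4$, we identify the law of $\overline W_n$ up to an error $n^{-1/2}(\log n)^{C}$ in total variation. To this precision it is an explicit weighted sum of centered exponential variables plus an independent Gaussian variable. Consequently,
\begin{align*}
\dTV\bigl(\overline W_n,N(0,1)\bigr)\quad
\begin{cases}
\asymp(\log n)^{-3/2},& d=4,\\
\asymp n^{-3/10},& d=5,\\
\le n^{-1/2}(\log n)^{C},& d\ge6.
\end{cases}
\end{align*}
In dimensions four and five we also obtain the first Edgeworth correction.

The main estimate compares the Green function of the optimal partition with the Coulomb kernel. Up to logarithms, the difference decays like the inverse $d$th power of the distance. The matching cost is therefore a Coulomb energy plus a remainder with almost summable interactions.
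\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The Wasserstein distance between a sample and the law that generated it is a natural goodness-of-fit statistic. To use it one needs its distribution, and a limit theorem supplies only an approximation to that distribution. This paper studies the error of the Gaussian approximation for the quadratic cost and the uniform law on the flat torus. We refer to \cite{Vil09} for optimal transport and to \cite{dBGSLRV25} for its distributional theory.

The size of the expected cost has been studied since the work of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT84}. Caracciolo, Lucibello, Parisi, and Sicuro \cite{CLPS14} proposed replacing the cost by the Coulomb energy of the sample. Ambrosio, Stra, and Trevisan \cite{AST19} justified this at leading order in dimension two. For $d\ge3$ the rescaled mean converges \cite{GT21}, but it is dominated by distances comparable to the spacing of the sample. There the linearization describes the optimal map on larger scales \cite{GHO21,GH22}.

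The central limit theorem of del Barrio and Loubes \cite{dBL19} degenerates when the sample is drawn from the reference measure. On the torus, this case was settled in two recent papers. Feng and Mordant \cite{FM26} showed that, for $d=2,3,4$, the centered cost is asymptotically a quadratic statistic built from the Green function. The limit is a series of exponential variables for $d=2,3$ and is Gaussian for $d=4$. For $d\ge5$, Feng \cite{Fen26} found the order of the variance and proved asymptotic normality. His argument expresses the interaction of two sample points through a random walk on the cells of the optimal partition. Both papers state weak convergence without a rate.

We show that the exponential series of \cite{FM26} remains present in every dimension $d\ge4$. Up to logarithms, it accounts for all non-Gaussian behavior of size larger than $n^{-1/2}$. This strengthens the central limit theorem of \cite{Fen26} to convergence in total variation, gives its exact rate for $d=5$, and gives the classical Berry--Esseen rate up to logarithms for $d\ge6$.

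\subsection{Model and results}

Let $\mu$ be the uniform probability measure on $\T^d=(\R/\Z)^d$, and let $Y_1,\ldots,Y_n$ be independent with law $\mu$. Using the geodesic distance of the torus, put
\begin{align*}
W_n:=W_2^2\Bigl(\frac1n\sum_{i=1}^n\delta_{Y_i},\mu\Bigr),
\qquad
\overline W_n:=\frac{W_n-\E W_n}{\sqrt{\Var(W_n)}}.
\end{align*}
Write $\sN$ for a standard Gaussian variable independent of everything else. By \cite[Theorem~1.1]{Fen26} and \cite[Theorem~1.2]{FM26}, $\overline W_n$ converges in law to $\sN$ for $d\ge4$, and
\begin{align}\label{eq:known}
n^2\Var(W_n)\asymp n^{1-4/d}\quad(d\ge5),
\qquad
n^2\Var(W_n)\sim\frac{\log n}{16\pi^2}\quad(d=4).
\end{align}
Let $\dTV(U,V)$ be the supremum of $|\PP(U\in B)-\PP(V\in B)|$ over Borel sets $B$, and let $\dK(U,V)$ be the supremum over half-lines. For $K\ge1$, define
\begin{align*}
Z_K:=\sum_{[k]:\,0<|k|\le K}\frac{\zeta_{[k]}-1}{2\pi^2|k|^2}.
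\end{align*}
Here $[k]$ ranges over the pairs $\{k,-k\}\subset\Z^d$, and the $\zeta_{[k]}$ are independent exponential variables of mean one. For $d=2,3$, the full series $Z_\infty$ is the limit of $n(W_n-\E W_n)$ found in \cite{FM26}.

\begin{theorem}\label{thm:law}
Let $d\ge4$. There are positive constants $A,C$, depending only on $d$, with the following property. Put $K_n:=n^{1/d}(\log n)^{-A}$. For all large $n$, the number
\begin{align*}
\varsigma_n^2:=n^2\Var(W_n)-\Var(Z_{K_n})
\end{align*}
is positive, and
\begin{align}\label{eq:law}
\dTV\bigl(n(W_n-\E W_n),\ Z_{K_n}+\varsigma_n\sN\bigr)
\le\frac{(\log n)^C}{\sqrt n}.
\end{align}
\end{theorem}

The distance from the Gaussian law can be read off from this approximation.

\begin{theorem}\label{thm:rates}
The following hold for all large $n$, with $C$ depending only on $d$.
\begin{enumerate}
\item If $d\ge6$, then $\dTV(\overline W_n,\sN)\le n^{-1/2}(\log n)^C$.
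\item If $d\in\{4,5\}$, put
\begin{align*}
\kappa_n:=\frac1{8\pi^6\,(n^2\Var(W_n))^{3/2}}
\sum_{k\in\Z^d\setminus\{0\}}|k|^{-6}.
\end{align*}
Then, for every Borel set $B\subseteq\R$,
\begin{align}\label{eq:edgeworth}
\left|\PP(\overline W_n\in B)
-\int_B\Bigl(1+\frac{\kappa_n}6(x^3-3x)\Bigr)
\frac{e^{-x^2/2}}{\sqrt{2\pi}}\dd x\right|
\le C\kappa_n^{4/3}.
\end{align}
In particular, as $n\to\infty$,
\begin{align}\label{eq:exact}
\dTV(\overline W_n,\sN)\sim\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\kappa_n,
\qquad
\dK(\overline W_n,\sN)\sim\frac{\kappa_n}{6\sqrt{2\pi}}.
\end{align}
Both distances have exact order $n^{-3/10}$ for $d=5$ and $(\log n)^{-3/2}$ for $d=4$.
\end{enumerate}
\end{theorem}

The estimates \eqref{eq:known} are used only for the last sentence of the theorem. We have not optimized the powers of $\log n$, and we do not prove a lower bound for $d\ge6$.

\subsection{Proof strategy}

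Two things have to be explained: how accurately the Coulomb energy describes the interaction of two sample points, and how this accuracy passes to the law of the cost.

Put $L=n^{1/d}$, $\T_L=(\R/L\Z)^d$, and $X_i=LY_i$. The torus $\T_L$ has volume $n$, and
\begin{align*}
C_L:=W_2^2\Bigl(\sum_{i=1}^n\delta_{X_i},\dd y\Bigr)=nL^2W_n.
\end{align*}
Let $\Gamma$ be the Green function of $-\Delta$ on $\T_L$, smoothed at unit scale. We decompose
\begin{align}\label{eq:decomposition}
F:=C_L-\E C_L=Q+\cR,
\qquad
Q:=\sum_{i\ne j}\Gamma(X_i-X_j).
\end{align}

As in \cite{Fen26}, we replace a sample point by moving its mass continuously to the new location. The interaction of two replacements is then an average of values of the Green function of the cell adjacency graph. At distance $\tau$, \cite[Lemma~4.3]{Fen26} bounds this interaction by a multiple of $\tau^{-(5d-4)/8}$. We show that it equals the corresponding interaction for $Q$, which has order $\tau^{2-d}$, with an error $\tau^{-d}$ up to logarithms. The graph Laplacian is a finite volume discretization of $-\Delta$, and the usual consistency of such schemes gains one power of $\tau$. The second power comes from the identity \eqref{eq:second-order-identity}, which uses that the optimal displacement is a gradient.

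Since $\tau^{-d}$ is integrable up to a logarithm, $\cR$ behaves like a sum of $n$ local terms. The slow convergence comes from $Q$. Its lowest Fourier modes have third cumulant of order $L^6$, whereas $\Var(F)^{3/2}\asymp L^{3d/2}$ for $d\ge5$. The ratio $L^{6-3d/2}$ is larger than $n^{-1/2}$ exactly when $d<6$.

The two terms in \eqref{eq:decomposition} are dependent, so we treat them together. We derive an approximate differential equation for $\E e^{\ii sF}$, in the manner of Tikhomirov \cite{Tik80}. The long-range part of the error is removed by using the kernel with Fourier coefficients $\widehat\Gamma/(1-2\ii s\widehat\Gamma)$. To reach total variation, we then reveal only the small cube containing each sample point. Motions inside these cubes interact like dipoles, and Stein's method shows that $F$ is conditionally almost Gaussian. This provides the smoothing needed for Fourier inversion.

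Section~\ref{sec:cells} fixes the notation and recalls the derivative formulas. Section~\ref{sec:green} proves the Green function estimate, and Section~\ref{sec:replacement} applies it to replacement costs. Section~\ref{sec:law} proves the two theorems. Appendix~\ref{app:radius} bounds the radii of the cells, and Appendix~\ref{app:edgeworth} expands the law of a weighted sum of exponential variables.

\section{Kernels, cells, and derivatives}\label{sec:cells}

Throughout, $d\ge4$ and $n$ exceeds a constant depending on $d$. The constants $c,C>0$, including those in exponents, depend only on $d$ and may change from line to line.

\subsection{Scales and kernels}

For $x\in\T_L$, write $|x|$ for its distance to the origin and $B_\tau(x)$ for the closed ball of radius $\tau$. Put
\begin{align*}
\ell:=(\log n)^2,\qquad r:=\ell^{d+2},\qquad R:=\ell^{d+3},
\qquad \Psi(x):=(R+|x|)^{-d}.
\end{align*}
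Then
\begin{align}\label{eq:Psi}
\Psi\ge\frac cn,\qquad
\Psi(x+h)\le\Bigl(1+\frac{|h|}R\Bigr)^d\Psi(x),\qquad
\int_{\T_L}\Psi\le C\ell^{1/2},\qquad
\Psi*\Psi\le C\ell^{1/2}\Psi.
\end{align}
The last bound holds because one of $|y|$ and $|x-y|$ is at least $|x|/2$.

For $\omega\in(2\pi/L)\Z^d$, put $\widehat f(\omega)=\int_{\T_L}f(x)e^{-\ii\omega\cdot x}\dd x$, so that $\|f\|_2^2=n^{-1}\sum_\omega|\widehat f(\omega)|^2$. All kernels whose Fourier series we use have mean zero, and sums over $\omega$ will omit $\omega=0$.

Fix a smooth even probability density $\eta$ supported in the unit ball. For $\tau\ge1$, let $\eta_\tau=\tau^{-d}\eta(\cdot/\tau)$ and $\theta_\tau=\eta_\tau*\eta$, periodized when regarded as functions on $\T_L$. Let $\Gamma$ be the mean-zero solution of $-\Delta\Gamma=\eta-1/n$, and put $\Gamma_\tau=\eta_\tau*\Gamma$. Thus $-\Delta\Gamma_\tau=\theta_\tau-1/n$. For $0\le j\le3$,
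\begin{align}\label{eq:Gamma}
|\nabla^j\Gamma(x)|\le C(1+|x|)^{2-d-j},
\qquad
|\nabla^j\Gamma_\tau(x)|\le C(\tau+|x|)^{2-d-j}.
\end{align}
Indeed, on the fundamental cube the periodic Green function is a multiple of $|x|^{2-d}$ plus $L^{2-d}$ times a fixed smooth function of $x/L$. This gives the bounds for $\tau\le L$, and for $\tau\ge L$ one sums the Fourier series. Since $d\ge4$ and $\eta$ is even, we also have
\begin{align}\label{eq:Gamma-hat}
\|\Gamma\|_2^2=\frac1n\sum_\omega\widehat\Gamma(\omega)^2\le C\log n,
\qquad
\widehat\Gamma(\omega)=\frac{\widehat\eta(\omega)}{|\omega|^2}
=\frac1{|\omega|^2}+O(1).
\end{align}

\subsection{The optimal partition}

Let $\nu=\sum_{a\in\mathcal Z}m_a\delta_a$, where $\mathcal Z\subset\T_L$ is a finite set of sites, $0<m_a\le1$, and $\sum_am_a=n$. Put $\mathcal C(\nu)=W_2^2(\nu,\dd y)$, and lift the sites periodically to $\R^d$. Kantorovich duality provides periodic weights $w_a$ such that the optimal map from $\dd y$ to $\nu$ is
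\begin{align*}
T(y)=y+\nabla\phi(y),
\qquad
\phi(y):=\frac12\max_a\bigl\{w_a-|y-a|^2\bigr\}.
\end{align*}
We normalize the weights by $\int_{\T_L}\phi=0$. The function $|y|^2/2+\phi(y)$ is convex. The cell $\Omega_a$ on which $a$ attains the maximum is a convex polytope of volume $m_a$, and $T=a$ in its interior.

Call $\nu$ \emph{regular} if $\|\Gamma*\nu\|_\infty\le\ell$. The following deterministic bound is proved in Appendix~\ref{app:radius}.

\begin{lemma}\label{lem:radius}
If $\nu$ is regular, then $\Omega_a\subseteq B_\ell(a)$ for every site $a$, and
\begin{align*}
\|\phi\|_\infty+\max_a|w_a|\le C\ell^3.
\end{align*}
\end{lemma}

From here to the end of Section~\ref{sec:green}, $\nu$ is regular. Neighboring sites are then within distance $2\ell$, so we may compute with local lifts. Each face $\Sigma$ of dimension $d-1$ separates two cells $\Omega_a,\Omega_b$, which we order arbitrarily. Its unit normal pointing into $\Omega_b$ is $\nn=(b-a)/|b-a|$. Define a measure on the union of the faces by
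\begin{align*}
\gamma:=\sum_\Sigma|b-a|\,\mathcal H^{d-1}|_\Sigma.
\end{align*}
For $f:\mathcal Z\to\R$, put $\bar f=f\circ T$, and on $\Sigma$ put
\begin{align*}
\partial f:=\frac{f(b)-f(a)}{|b-a|},
\qquad
\langle f\rangle:=\frac{f(a)+f(b)}2.
\end{align*}
The Dirichlet form of the partition is
\begin{align*}
\cE(f,g):=\int\partial f\,\partial g\dd\gamma.
\end{align*}
We apply $\partial$ and $\cE$ to functions on $\T_L$ by restricting them to $\mathcal Z$. The adjacency graph is connected, so $\cE(f,f)=0$ only for constant $f$.

In the sense of distributions,
\begin{align}\label{eq:jumps}
\nabla\bar f=(\partial f)\,\nn\,\gamma,
\qquad
\mathrm{Id}+\nabla^2\phi=\nabla T=(\nn\otimes\nn)\,\gamma.
\end{align}
The trace of the second identity is $\gamma=d+\Delta\phi$. Testing it against a cutoff function and using $|\nabla\phi|\le\ell$ gives
\begin{align}\label{eq:gamma-mass}
\gamma(B_R(z))\le CR^d,\qquad z\in\T_L.
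\end{align}

\subsection{Derivatives of the cost}

We use the following formulas from \cite[Lemmas~2.1 and~2.2]{Fen26}; see also \cite{KMT19} and \cite[Lemma~2.2]{FM26}. The matrix $H$ of \cite{Fen26} satisfies $f^{\mathsf T}Hg=\frac12\cE(f,g)$.

\begin{lemma}\label{lem:derivatives}
For fixed sites, the weights are continuously differentiable functions of the positive masses. If the masses vary with velocity $\dot m$, where $\sum_a\dot m_a=0$, then
\begin{align}\label{eq:derivatives}
\dot{\mathcal C}=\sum_a\dot m_aw_a,
\qquad
\cE(\dot w,f)=2\sum_a\dot m_af(a)\quad\text{for every }f.
\end{align}
For unit masses at $x_1,\ldots,x_n$, the cost is a Lipschitz function of the sites. At almost every configuration, its gradient in $x_i$ is
\begin{align}\label{eq:site-gradient}
\mathsf g_i(x):=2\int_{\Omega_{x_i}}(x_i-y)\dd y.
\end{align}
\end{lemma}

\section{The Green function on cells}\label{sec:green}

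For a site $p$, let $G_p:\mathcal Z\to\R$ solve
\begin{align}\label{eq:G}
\cE(G_p,f)=f(p)-\frac1n\int_{\T_L}\bar f
\qquad\text{for every }f.
\end{align}
The right side vanishes on constants, so $G_p$ exists and is unique up to a constant. In this section we compare $\cE(G_p,G_q)$ with $\Gamma(p-q)$. No randomness is involved.

\subsection{Local inequalities}

The first inequality below is the translation estimate of finite volume theory \cite{EGH00}. Its proof for transport cells follows \cite[Lemmas~3.6 and~3.10]{Fen26}.

\begin{lemma}\label{lem:local}
Let $f:\mathcal Z\to\R$, $\ell\le\tau\le8R$, and $|h|\le R$. For every $z\in\T_L$ and every site $p$,
\begin{align}
\int_{B_\tau(z)}|\bar f(y+h)-\bar f(y)|^2\dd y
&\le|h|(|h|+2\ell)\int_{B_{\tau+|h|}(z)}|\partial f|^2\dd\gamma,
\label{eq:translation}\\
|f(p)-\eta*\bar f(p)|^2
&\le\frac{C\ell^{d+2}}{m_p}\int_{B_{3\ell}(p)}|\partial f|^2\dd\gamma,
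\label{eq:point}\\
\int_{B_\tau(z)}\langle f^2\rangle\dd\gamma
&\le C\int_{B_{2\tau}(z)}\bar f^{\,2}\dd y
+C\ell^2\int_{B_{2\tau}(z)}|\partial f|^2\dd\gamma.
\label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
Put $e=h/|h|$. For almost every $y$, the segment from $y$ to $y+h$ crosses faces transversally, and $T\cdot e$ increases by $|b-a||\nn\cdot e|$ at each crossing. These increments sum to $(T(y+h)-T(y))\cdot e\le|h|+2\ell$. By Cauchy--Schwarz,
\begin{align*}
|\bar f(y+h)-\bar f(y)|^2
\le(|h|+2\ell)\sum_{\text{crossed }\Sigma}
\frac{|b-a|\,|\partial f|^2}{|\nn\cdot e|}.
\end{align*}
The points $y$ whose segment crosses a piece of $\Sigma$ of area $S$ fill a volume $|h||\nn\cdot e|S$. Integrating over $y$ proves \eqref{eq:translation}.

Since $\bar f=f(p)$ on $\Omega_p\subseteq B_\ell(p)$, Jensen's inequality gives
\begin{align*}
|f(p)-\eta*\bar f(p)|^2
\le\frac C{m_p}\int_{|h|\le2\ell}\int_{B_\ell(p)}
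|\bar f(y+h)-\bar f(y)|^2\dd y\dd h.
\end{align*}
Now \eqref{eq:point} follows from \eqref{eq:translation}.

Finally, take a smooth $\chi$ with $\1_{B_\tau(z)}\le\chi\le\1_{B_{2\tau}(z)}$ and $|\nabla\chi|\le C/\tau$. Apply the divergence theorem to $f(a)^2\chi(y)(y-a)$ on $\Omega_a$ and sum over $a$. This gives
\begin{align*}
\int\chi\Bigl[\langle f^2\rangle
-\partial(f^2)\,\Bigl(y-\frac{a+b}2\Bigr)\cdot\nn\Bigr]\dd\gamma
=\int\bar f^{\,2}\,(d\,\chi-\nabla\chi\cdot\nabla\phi)\dd y.
\end{align*}
The right side is at most $C\int_{B_{2\tau}(z)}\bar f^{\,2}$. The second term in the bracket has absolute value at most
\begin{align*}
2\ell\langle f^2\rangle^{1/2}|\partial f|
\le\tfrac12\langle f^2\rangle+2\ell^2|\partial f|^2.
\end{align*}
This proves \eqref{eq:trace}.
\end{proof}

We measure gradients at scale $R$ by
\begin{align*}
Nf(z):=\Bigl(R^{-d}\int_{B_R(z)}|\partial f|^2\dd\gamma\Bigr)^{1/2}.
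\end{align*}
For $u\ge0$ we have $\int u\dd\gamma=|B_R|^{-1}\int\bigl(\int_{B_R(z)}u\dd\gamma\bigr)\dd z$. Together with \eqref{eq:gamma-mass} and Cauchy--Schwarz, this yields
\begin{align}\label{eq:averaging}
\int u\dd\gamma\le C\int u^*,\qquad
\int u|\partial f|\dd\gamma\le C\int u^*Nf,\qquad
|\cE(f,g)|\le C\int Nf\,Ng,
\end{align}
where $u^*(z)=\sup_{B_R(z)}u$ and the integrals on the right are Lebesgue integrals over $\T_L$.

\subsection{Comparison with the continuous Laplacian}

For a smooth function $g$ on $\T_L$, define on the faces
\begin{align*}
\mathsf e_g(y):=\partial g(y)-\nn\cdot\nabla g(y).
\end{align*}
The first term is the average of $\nn\cdot\nabla g$ over the segment $[a,b]\subseteq B_\ell(y)$. Hence
\begin{align}\label{eq:flux-error}
|\partial g(y)|\le\sup_{B_\ell(y)}|\nabla g|,
\qquad
|\mathsf e_g(y)|\le\ell\sup_{B_\ell(y)}|\nabla^2g|.
\end{align}
The first identity in \eqref{eq:jumps} gives the usual consistency formula for the two-point flux scheme \cite{EGH00}:
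\begin{align}\label{eq:consistency}
\cE(g,f)=-\int\bar f\,\Delta g+\int\mathsf e_g\,\partial f\dd\gamma,
\qquad f:\mathcal Z\to\R.
\end{align}
When both arguments are smooth, the error involves only second derivatives.

\begin{lemma}\label{lem:second-order}
If $g,h$ are smooth, $|\nabla^2g|\le\Psi(\cdot-p)$, and $|\nabla^2h|\le\Psi(\cdot-q)$, then
\begin{align*}
\Bigl|\cE(g,h)-\int\nabla g\cdot\nabla h\Bigr|\le C\ell^4\Psi(p-q).
\end{align*}
\end{lemma}

\begin{proof}
Put $\mathsf r_g=\bar g-g-\nabla g\cdot\nabla\phi$, so that $|\mathsf r_g(y)|\le\ell^2\sup_{B_\ell(y)}|\nabla^2g|$. We claim that
\begin{align}\label{eq:second-order-identity}
\cE(g,h)-\int\nabla g\cdot\nabla h
&=\int\mathsf e_g\mathsf e_h\dd\gamma
-\int(\mathsf r_g\Delta h+\mathsf r_h\Delta g)\notag\\
&\quad+\int\phi\,\bigl(\Delta g\,\Delta h-\nabla^2g:\nabla^2h\bigr).
\end{align}
Expanding $\mathsf e_g\mathsf e_h$ and using both identities in \eqref{eq:jumps}, we find
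\begin{align*}
\cE(g,h)&=\int\mathsf e_g\mathsf e_h\dd\gamma
-\int\bar g\,\Delta h-\int\bar h\,\Delta g-\int\nabla g\cdot\nabla h\\
&\quad+\int\nabla\phi\cdot\bigl(\Delta g\,\nabla h+\nabla^2h\,\nabla g\bigr).
\end{align*}
The last integral is minus the pairing of $\nabla^2\phi$ with $\nabla g\otimes\nabla h$. Substitute $\bar g=g+\nabla g\cdot\nabla\phi+\mathsf r_g$, and likewise for $\bar h$. The terms containing $\nabla\phi$ add up to
\begin{align*}
\int\nabla\phi\cdot\bigl(\nabla^2h\,\nabla g-\Delta h\,\nabla g\bigr).
\end{align*}
The vector field in parentheses has divergence $\nabla^2g:\nabla^2h-\Delta g\,\Delta h$, because the third derivatives cancel. This proves \eqref{eq:second-order-identity}.

By Lemma~\ref{lem:radius}, \eqref{eq:averaging}, and \eqref{eq:flux-error}, each term on its right side is at most $C\ell^3\,\Psi*\Psi(p-q)$ in absolute value. We conclude by \eqref{eq:Psi}.
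\end{proof}

\subsection{Decay of the error}

Write $\Gamma^p=\Gamma(\cdot-p)$ and $v_p=G_p-\Gamma^p$. By \eqref{eq:G} and \eqref{eq:consistency},
\begin{align*}
\cE(v_p,f)=f(p)-\eta*\bar f(p)-\int\mathsf e_{\Gamma^p}\,\partial f\dd\gamma.
\end{align*}
By \eqref{eq:point}, the first difference is at most $\ell^Cm_p^{-1/2}Nf(z)$ in absolute value for each $z\in B_{R/2}(p)$. We average this bound over $z$. For the last term we use $|\nabla^2\Gamma|\le\ell^C\Psi$, \eqref{eq:flux-error}, and \eqref{eq:averaging}. The result is
\begin{align}\label{eq:source}
|\cE(v_p,f)|\le\Lambda_p\int\Psi(z-p)\,Nf(z)\dd z,
\qquad \Lambda_p:=\ell^Cm_p^{-1/2}.
\end{align}

The next lemma shows that the gradient of $v_p$ decays as fast as this source. As in the large-scale regularity theory of Avellaneda and Lin \cite{AL87}, the estimate is inherited from the constant-coefficient operator.

\begin{lemma}\label{lem:decay}
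For every site $p$ and every $z\in\T_L$,
\begin{align*}
Nv_p(z)\le\ell^Cm_p^{-1/2}\,\Psi(z-p).
\end{align*}
\end{lemma}

\begin{proof}
Assume $p=0$, and write $v=v_p$ and $\Lambda=\Lambda_p$. Put
\begin{align*}
M:=\sup_z\frac{Nv(z)}{\Psi(z)}<\infty,
\qquad
M':=\ell^{d+1}\Lambda+\ell^{-1/2}M.
\end{align*}

We first bound the gradient of $\theta_r*\bar v$. Fix $z$ and a unit vector $e$, and let $g(y)=e\cdot\nabla\Gamma_r(z-y)$. Since $R=\ell r=\ell^{d+3}$, \eqref{eq:Gamma} gives
\begin{align*}
|\nabla g|\le C\ell^d\Psi(\cdot-z),
\qquad
|\nabla^2g|\le C\ell^{d+1}R^{-1}\Psi(\cdot-z)=C\ell^{-2}\Psi(\cdot-z).
\end{align*}
Thus $Ng\le C\ell^d\Psi(\cdot-z)$ and $|\mathsf e_g|\le C\ell^{-1}\Psi(\cdot-z)$. By \eqref{eq:consistency},
\begin{align*}
e\cdot\nabla(\theta_r*\bar v)(z)=-\int\bar v\,\Delta g
=\cE(v,g)-\int\mathsf e_g\,\partial v\dd\gamma.
\end{align*}
Applying \eqref{eq:source} to the first term and \eqref{eq:averaging} to the second, we obtain
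\begin{align}\label{eq:smoothed-gradient}
|\nabla(\theta_r*\bar v)|
\le C(\ell^d\Lambda+\ell^{-1}M)\,\Psi*\Psi\le CM'\Psi.
\end{align}

We next bound the oscillation of $v$ near a fixed point $z$. All balls below are centered at $z$. Put $u=v-(\theta_r*\bar v)(z)$. A covering by balls of radius $R$ shows that
\begin{align*}
\int_{B_{9R}}|\partial v|^2\dd\gamma\le CR^dM^2\Psi(z)^2.
\end{align*}
By Jensen's inequality and \eqref{eq:translation}, the integral of $|\bar v-\theta_r*\bar v|^2$ over $B_{8R}$ is therefore at most $Cr^2R^dM^2\Psi(z)^2$. Since $\ell M\le rM\le RM'$, we deduce from \eqref{eq:smoothed-gradient}, and then from \eqref{eq:trace}, that
\begin{align}\label{eq:oscillation}
\int_{B_{8R}}\bar u^2\dd y+\int_{B_{4R}}\langle u^2\rangle\dd\gamma
\le CR^{d+2}M'^2\Psi(z)^2.
\end{align}

Finally, take a smooth $\chi$ with $\1_{B_{2R}}\le\chi\le\1_{B_{3R}}$ and $|\nabla\chi|\le C/R$. On every face,
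\begin{align*}
|\partial(\chi u)|^2=\partial v\,\partial(\chi^2u)+u(a)u(b)|\partial\chi|^2.
\end{align*}
The left side equals $|\partial v|^2$ on $B_R$, and all terms vanish outside $B_{4R}$. Also,
\begin{align*}
|\partial(\chi^2u)|\le|\partial v|+CR^{-1}\langle u^2\rangle^{1/2},
\qquad\text{so}\qquad
N(\chi^2u)\le C(M+M')\Psi(z)\1_{B_{5R}}.
\end{align*}
Integrate the identity against $\gamma$. Using \eqref{eq:source} for the first term and \eqref{eq:oscillation} for the second gives
\begin{align*}
R^dNv(z)^2\le CR^d\bigl[\Lambda(M+M')+M'^2\bigr]\Psi(z)^2.
\end{align*}
Taking the supremum over $z$, we find
\begin{align*}
M^2\le C\Lambda M+C\ell^{2d+2}\Lambda^2+C\ell^{-1}M^2.
\end{align*}
For large $n$ the last term can be absorbed, and $M\le C\ell^{d+1}\Lambda$ follows.
\end{proof}

\subsection{The pointwise estimate}

We pass from gradients to values by a duality argument of Aubin--Nitsche type. For improved error estimates of this kind in finite volume theory, see \cite{DN18}.

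\begin{corollary}\label{cor:green}
If $\nu$ is regular, then for all sites $p,q$,
\begin{align*}
|\cE(G_p,G_q)-\Gamma(p-q)|\le\frac{\ell^C}{\sqrt{m_pm_q}}\,\Psi(p-q).
\end{align*}
\end{corollary}

\begin{proof}
By bilinearity,
\begin{align*}
\cE(G_p,G_q)=\cE(G_p,\Gamma^q)+\cE(G_q,\Gamma^p)
-\cE(\Gamma^p,\Gamma^q)+\cE(v_p,v_q).
\end{align*}
By \eqref{eq:G}, the first term equals $\Gamma(p-q)-n^{-1}\Gamma*\nu(q)$. It differs from $\Gamma(p-q)$ by at most $\ell/n\le C\ell\Psi(p-q)$, and so does the second term. By Lemma~\ref{lem:second-order}, $\cE(\Gamma^p,\Gamma^q)$ is within $\ell^C\Psi(p-q)$ of
\begin{align*}
\int\nabla\Gamma^p\cdot\nabla\Gamma^q=\eta*\Gamma(p-q).
\end{align*}
Since $\eta$ is even, Taylor's formula gives $|\eta*\Gamma-\Gamma|\le\ell^C\Psi$. Finally, \eqref{eq:source} and Lemma~\ref{lem:decay} bound $|\cE(v_p,v_q)|$ by $\ell^C(m_pm_q)^{-1/2}\,\Psi*\Psi(p-q)$.
\end{proof}

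\section{Replacement costs and the remainder}\label{sec:replacement}

\subsection{Deterministic bounds}

Let $x,x'\in\T_L^n$ consist of $2n$ distinct points. Write $x^{(i)}$ for $x$ with $x_i$ replaced by $x_i'$, and put
\begin{align*}
f^{(i)}:=f(x^{(i)}),\qquad\Delta_if:=f^{(i)}-f(x).
\end{align*}
We regard $F,Q,\cR$ in \eqref{eq:decomposition} as functions of the configuration. All three are bounded by $Cn^2$. Put $\nu_x=\sum_i\delta_{x_i}$, and call $x$ \emph{good} if $\|\Gamma*\nu_x\|_\infty\le\ell/2$. Let
\begin{align*}
\mathsf h_i(x):=\min\Bigl\{n,\ 1+\max_{l\ne i}|x_i-x_l|^{-1}\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:replacement}
There is $C_0=C_0(d)\ge1$ such that, for every good $x$ and all $i\ne j$,
\begin{align}
|\Delta_iF|+|\Delta_iQ|+|\mathsf g_i|+\sup_z\sum_{l=1}^n\Psi(x_l-z)&\le\ell^C,
\label{eq:first}\\
|\Delta_i\Delta_j\cR|&\le\ell^{C_0}
\sum_{p\in\{x_i,x_i'\}}\sum_{q\in\{x_j,x_j'\}}\Psi(p-q).
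\label{eq:mixed}
\end{align}
If in addition $|x_i'-x_i|\le\tau$ and $|x_j'-x_j|\le\tau$, where $\tau\ge1$, then
\begin{align}\label{eq:dipole}
|\Delta_i\Delta_jF|\le(\ell\tau)^C\Psi(x_i-x_j),
\qquad
|\Delta_j\mathsf g_i|\le(\ell\tau)^C\,\mathsf h_i(x)\,\Psi(x_i-x_j).
\end{align}
\end{lemma}

\begin{proof}
We use the interpolation of \cite[Section~3.1]{Fen26}:
\begin{align*}
\nu_{s,t}:=\nu_x+s(\delta_{x_i'}-\delta_{x_i})+t(\delta_{x_j'}-\delta_{x_j}),
\qquad0\le s,t\le1.
\end{align*}
Sites of mass zero are omitted. All these measures are regular because $\|\Gamma\|_\infty\le C$, and their cost is continuous on the closed square.

By \eqref{eq:derivatives} and Lemma~\ref{lem:radius}, the derivative of $\mathcal C(\nu_{s,0})$ is bounded by $C\ell^3$. Hence $|\Delta_iF|\le C\ell^3$. Directly from the definitions, $|\Delta_iQ|\le C\ell$ and $|\mathsf g_i|\le2\ell$. Moreover,
\begin{align*}
\sum_l\Psi(x_l-z)=\int\Psi(T(y)-z)\dd y\le C\int\Psi.
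\end{align*}
This proves \eqref{eq:first}.

For $0<t<1$, \eqref{eq:derivatives} shows that the $t$-derivative of the weights is $2(G_{x_j'}-G_{x_j})$ plus a constant. Consequently, in the open square,
\begin{align*}
\frac{\partial^2}{\partial t\,\partial s}\mathcal C(\nu_{s,t})
=2\cE(G_{x_i'}-G_{x_i},G_{x_j'}-G_{x_j}),
\end{align*}
where $\cE$ and $G$ are those of $\nu_{s,t}$. Replacing each $\cE(G_p,G_q)$ on the right by $\Gamma(p-q)$ gives exactly $\Delta_i\Delta_jQ$. The factor $(m_pm_q)^{-1/2}$ in Corollary~\ref{cor:green} has integral $4$ over the square. Integration therefore proves \eqref{eq:mixed}.

If both moves have length at most $\tau$, then $|\nabla^2\Gamma|\le\ell^C\Psi$ and \eqref{eq:Psi} give $|\Delta_i\Delta_jQ|\le(\ell\tau)^C\Psi(x_i-x_j)$. Together with \eqref{eq:mixed}, this proves the first bound in \eqref{eq:dipole}.

The second bound follows from $|\Delta_j\mathsf g_i|\le4\ell$ if $\mathsf h_i=n$ or $|x_i-x_j|\le2\tau$. In the remaining case, every other site of $\nu_{0,t}$ is at distance at least $1/\mathsf h_i$ from $x_i$. Thus $\mathcal H^{d-1}\le\mathsf h_i\gamma$ on the boundary of $\Omega_{x_i}$. As $t$ varies in $(0,1)$, the faces of this cell move with normal speed $|\partial\dot w|/2=|\partial f|$, where
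\begin{align*}
f:=G_{x_j'}-G_{x_j}=(\Gamma^{x_j'}-\Gamma^{x_j})+v_{x_j'}-v_{x_j}.
\end{align*}
The gradient of $\Gamma^{x_j'}-\Gamma^{x_j}$ is at most $(\ell\tau)^C\Psi(\cdot-x_j)$. By \eqref{eq:site-gradient}, \eqref{eq:gamma-mass}, \eqref{eq:flux-error}, and Lemma~\ref{lem:decay},
\begin{align*}
\Bigl|\frac{\dd\mathsf g_i}{\dd t}\Bigr|
&\le2\ell\,\mathsf h_i\int_{B_\ell(x_i)}|\partial f|\dd\gamma
\le C\ell R^d\,\mathsf h_i\,Nf(x_i)\\
&\le(\ell\tau)^C\,\mathsf h_i\,\bigl(t^{-1/2}+(1-t)^{-1/2}\bigr)\Psi(x_i-x_j).
\end{align*}
Optimal maps from a fixed absolutely continuous source converge in measure when the targets converge weakly \cite[Corollary~5.23]{Vil09}. Hence $\mathsf g_i$ is continuous at $t=0$ and $t=1$, and integration finishes the proof.
\end{proof}

\subsection{Random configurations}

Call a smooth even function $J:\T_L\to\mathbb C$ of mean zero a \emph{kernel}, and call it \emph{admissible} if $|\widehat J|\le|\widehat\Gamma|$. By \eqref{eq:Gamma-hat} and the rapid decay of $\widehat\eta$, every admissible kernel satisfies
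\begin{align}\label{eq:admissible}
\|J\|_\infty+\|\nabla J\|_\infty\le C,\qquad\|J\|_2^2\le C\log n.
\end{align}
Let $X=(X_1,\ldots,X_n)$ be the rescaled sample.

\begin{lemma}\label{lem:good}
For every admissible $J$, we have $\PP(\|J*\nu_X\|_\infty>\ell/2)\le e^{-c\ell}$. In particular, $X$ is good with probability at least $1-e^{-c\ell}$.
\end{lemma}

\begin{proof}
For fixed $z$, $J*\nu_X(z)$ is a sum of independent centered variables bounded by $C$, with total variance $\|J\|_2^2\le C\ell$. By Bernstein's inequality, its modulus exceeds $\ell/4$ with probability at most $4e^{-c\ell}$. The function $J*\nu_X$ is $Cn$-Lipschitz, so a union bound over a grid of $n^C$ points suffices.
\end{proof}

To keep track of the exceptional events, we write $U\prec V$ if
\begin{align*}
|U|\le\ell^CV+\mathcal N,
\qquad\text{where}\quad0\le\mathcal N\le n^C\quad\text{and}\quad\E\mathcal N\le e^{-c\ell}.
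\end{align*}
The constants are uniform in all indices and admissible kernels, and our majorants $V$ always lie in $[0,n^C]$. Since $e^{-c\ell}$ is smaller than any power of $n$, such relations may be multiplied in pairs, summed over $n^C$ indices, and passed to conditional expectations of both sides. A bound $|U|\le\ell^CV$ valid for good $X$ gives $U\prec V$ whenever $|U|\le n^C$ always. Also, $U\prec1$ implies $\E|U|^4\le\ell^C$.

Let $X'$ be an independent copy of $X$. We use the Efron--Stein inequality in the form
\begin{align*}
\Var(U):=\E|U-\E U|^2\le\frac12\sum_{j=1}^n\E|\Delta_jU|^2,
\end{align*}
for real or complex $U$. Let $\E_i$ denote integration over $X_i$, and put
\begin{align*}
D_iU:=U-\E_iU,\qquad\rho_i:=\E[D_i\cR\mid X_1,\ldots,X_i].
\end{align*}
The $\rho_i$ are the martingale differences of the centered variable $\cR$. Thus $\sum_i\rho_i=\cR$ and $\E_i\rho_i=0$.

\begin{lemma}\label{lem:summable}
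Let $(b_i)_i$ be either $(D_i\cR)_i$ or $(\rho_i)_i$. Then, for every $j$,
\begin{align*}
b_j\prec1,\qquad\sum_{i=1}^n|\Delta_jb_i|\prec1.
\end{align*}
Consequently, $\Var\bigl(\sum_i\rho_iD_i\cR\bigr)\le\ell^Cn$.
\end{lemma}

\begin{proof}
We have $D_i\cR=-\E[\Delta_i\cR\mid X]$, so the first bound follows from \eqref{eq:first}. It also gives $\Delta_jb_j\prec1$. For $i\ne j$, average \eqref{eq:mixed} over $X_i'$. Since $n^{-1}\int\Psi\le C\ell\min\Psi$, we obtain
\begin{align*}
\Delta_jD_i\cR\prec\Psi(X_i-X_j)+\Psi(X_i-X_j').
\end{align*}
For $j<i$, conditioning on $X_1,\ldots,X_i,X_j'$ gives the same bound for $\Delta_j\rho_i$. For $j>i$, we have $\Delta_j\rho_i=0$. Summing over $i$ and using \eqref{eq:first} proves the second bound. The two bounds imply $\Delta_j\sum_i\rho_iD_i\cR\prec1$, and Efron--Stein gives the last assertion.
\end{proof}

\subsection{Interaction with quadratic statistics}

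For a kernel $J$, define
\begin{align*}
U_i[J]:=\sum_{j\ne i}J(X_i-X_j),\qquad Q[J]:=\sum_{i=1}^nU_i[J].
\end{align*}
Then $Q=Q[\Gamma]$, $\E_iU_i[J]=0$, and $D_iQ[J]=2U_i[J]$. For two kernels,
\begin{align}\label{eq:QQ}
\E\bigl[Q[J_1]Q[J_2]\bigr]
=2\Bigl(1-\frac1n\Bigr)\sum_\omega\widehat J_1(\omega)\widehat J_2(\omega).
\end{align}
If $J$ is admissible, then $U_i[J]\prec1$ by Lemma~\ref{lem:good}. The $L^1$ norm of $\Gamma$ has order $L^2$, so the next estimates have to use cancellation.

\begin{lemma}\label{lem:cross}
For every kernel $J$,
\begin{align}\label{eq:cross-mean}
\bigl|\E[Q[J]\,\cR]\bigr|\le\ell^C\sum_\omega|\widehat J(\omega)|.
\end{align}
If $J$ is admissible and $(b_i)_i$ is as in Lemma~\ref{lem:summable}, then
\begin{align}
\Var\Bigl(\sum_iU_i[J]\,b_i\Bigr)&\le\ell^Cn,\label{eq:cross-var}\\
\Var\Bigl(\sum_iU_i[J]U_i[\Gamma]-Q[J*\Gamma]\Bigr)&\le\ell^Cn.\label{eq:contraction}
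\end{align}
\end{lemma}

\begin{proof}
Consider the signed measure $\beta=\sum_ib_i\delta_{X_i}$. By Lemma~\ref{lem:summable}, the total variation norm of $\Delta_j\beta$ satisfies $\|\Delta_j\beta\|\prec1$. Each $b_i$ is unchanged by a common translation of the sample, so $\E\widehat\beta(\omega)=0$ for $\omega\ne0$. Efron--Stein therefore gives
\begin{align}\label{eq:beta}
\E|\widehat\beta(\omega)|^2\le\ell^Cn,\qquad\omega\ne0.
\end{align}
Put $I=\sum_iU_i[J]b_i$. Then
\begin{align*}
I=\int\bigl(J*\nu_X-J(0)\bigr)\dd\beta
=\frac1n\sum_\omega\widehat J(\omega)
\bigl(\widehat\nu_X(\omega)\widehat\beta(-\omega)-\beta(\T_L)\bigr).
\end{align*}
We have $\E|\widehat\nu_X(\omega)|^2=n$ and $\E|\beta(\T_L)|\le\ell^Cn$. Hence $\E|I|\le\ell^C\sum_\omega|\widehat J(\omega)|$. For $b_i=D_i\cR$, the relation $\E_iU_i[J]=0$ shows that $\E I=\E[Q[J]\cR]$. This proves \eqref{eq:cross-mean}.

Now let $J$ be admissible. We have
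\begin{align*}
\Delta_jI=\int\bigl(J*\nu_{X^{(j)}}-J(0)\bigr)\dd(\Delta_j\beta)
+J*\beta(X_j')-J*\beta(X_j).
\end{align*}
The integral is $\prec1$ by Lemma~\ref{lem:good}. Since $X_j'$ is independent of $\beta$, Parseval's identity and \eqref{eq:beta} give
\begin{align*}
\E|J*\beta(X_j')|^2
=\frac1{n^2}\sum_\omega|\widehat J(\omega)|^2\,\E|\widehat\beta(\omega)|^2
\le\ell^C\|J\|_2^2\le\ell^C.
\end{align*}
The variable $J*\beta^{(j)}(X_j)$ has the same law as $J*\beta(X_j')$, and it differs from $J*\beta(X_j)$ by at most $\|J\|_\infty\|\Delta_j\beta\|\prec1$. Thus $\E|\Delta_jI|^2\le\ell^C$, and \eqref{eq:cross-var} follows.

Finally, the function
\begin{align*}
h(x,y,z):=J(x-y)\Gamma(x-z)-n^{-1}J*\Gamma(y-z)
\end{align*}
has mean zero in each variable, and
\begin{align*}
\sum_iU_i[J]U_i[\Gamma]-Q[J*\Gamma]
=\sum_{i,j,l\text{ distinct}}h(X_i,X_j,X_l)
+\sum_{i\ne j}(J\Gamma)(X_i-X_j)-\frac2nQ[J*\Gamma].
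\end{align*}
In the first sum, terms with different index sets are orthogonal. Its variance is thus at most
\begin{align*}
6n^3\,\E|h(X_1,X_2,X_3)|^2\le6n\|J\|_2^2\|\Gamma\|_2^2.
\end{align*}
By \eqref{eq:QQ}, applied to $J\Gamma$ minus its mean, the second sum has variance at most $2n\|J\Gamma\|_2^2$. Since $|\widehat\Gamma|\le L^2$ and $L^4\le n$, the last term has variance at most $8\|J\|_2^2$. Now \eqref{eq:admissible} proves \eqref{eq:contraction}.
\end{proof}

\section{Approximation in total variation}\label{sec:law}

Write $\sigma^2=\Var(F)=L^4n^2\Var(W_n)$, and put
\begin{align*}
\varepsilon:=\frac{2\pi K_n}L=2\pi(\log n)^{-A},
\qquad\lambda_\omega:=|\omega|^{-2}.
\end{align*}
In these units,
\begin{align*}
L^2Z_{K_n}=\sum_{[\omega]:\,|\omega|\le\varepsilon}2\lambda_\omega(\zeta_{[\omega]}-1),
\qquad
L^4\varsigma_n^2=\sigma^2-2\sum_{|\omega|\le\varepsilon}\lambda_\omega^2.
\end{align*}

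\subsection{The variance of the Gaussian part}

We test $F$ against a band-limited quadratic statistic, a device also used in \cite[Lemma~2.4]{FM26}.

\begin{lemma}\label{lem:variance}
If $A=A(d)$ is large enough, then $\ell^{-C}n\le L^4\varsigma_n^2\le\sigma^2\le\ell^Cn$.
\end{lemma}

\begin{proof}
The upper bound follows from Efron--Stein and \eqref{eq:first}. For the lower bound, let $\widehat J=\widehat\Gamma\1_{\{|\omega|\le2\varepsilon\}}$. By \eqref{eq:QQ}, $\E[Q\,Q[J]]=\E[Q[J]^2]$. Expanding $\E(F-Q[J])^2\ge0$ therefore gives
\begin{align*}
\sigma^2\ge\E[Q[J]^2]+2\E[Q[J]\cR].
\end{align*}
We have $\sum_{|\omega|\le2\varepsilon}\lambda_\omega\le Cn\varepsilon^{d-2}$. By \eqref{eq:Gamma-hat}, \eqref{eq:QQ}, and \eqref{eq:cross-mean},
\begin{align*}
\sigma^2\ge2\sum_{|\omega|\le2\varepsilon}\lambda_\omega^2
-\ell^{C_1}n\varepsilon^{d-2}-C\log n,
\end{align*}
where $C_1$ does not depend on $A$. The frequencies with $\varepsilon<|\omega|\le2\varepsilon$ contribute at least $cn\varepsilon^{d-4}$ to the sum. Take $A=C_1+1$. Then $\ell^{C_1}\varepsilon^2\to0$, and $L^4\varsigma_n^2\ge cn\varepsilon^{d-4}$ for large $n$.
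\end{proof}

We fix this value of $A$ and put
\begin{align*}
S:=L^2(Z_{K_n}+\varsigma_n\sN).
\end{align*}
The variables $F$ and $S$ are centered and have variance $\sigma^2$. Our goal is to bound $\dTV(F,S)$.

\subsection{The characteristic function}

Let $\varphi(s)=\E e^{\ii sF}$ and $\psi(s)=\E e^{\ii sS}$. We combine the method of \cite{Tik80} with resampling of one coordinate, as used for normal approximation in \cite{Cha08}.

\begin{lemma}\label{lem:characteristic}
For every real $s$,
\begin{align*}
|\varphi(s)-\psi(s)|\le\ell^C\bigl(s^2\sqrt n+|s|^3n\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Fix $s$, and define an admissible kernel by
\begin{align*}
\widehat J:=\frac{\widehat\Gamma}{1-2\ii s\widehat\Gamma},
\qquad\text{so that}\qquad J=\Gamma+2\ii s\,J*\Gamma.
\end{align*}
Put $\xi_i=\rho_i+U_i[J]$. Then $\xi_i\prec1$, $\E_i\xi_i=0$, and
\begin{align}\label{eq:Xi}
\Xi:=\sum_i\xi_i=\cR+Q[J]=F+2\ii s\,Q[J*\Gamma].
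\end{align}
Since $F^{(i)}$ does not depend on $X_i$, we have $\E[\xi_ie^{\ii sF^{(i)}}]=0$. Taylor's formula and $\Delta_iF\prec1$ give
\begin{align*}
\E[\xi_ie^{\ii sF}]
=\E\bigl[\xi_ie^{\ii sF}(1-e^{\ii s\Delta_iF})\bigr]
=\ii s\,\E[\xi_i\,D_iF\,e^{\ii sF}]+O(\ell^Cs^2).
\end{align*}
Summing over $i$ and using \eqref{eq:Xi}, we obtain
\begin{align}\label{eq:stein-identity}
\E[Fe^{\ii sF}]=\ii s\,\E[\Theta e^{\ii sF}]+O(\ell^Cs^2n),
\qquad
\Theta:=\sum_i\xi_iD_iF-2Q[J*\Gamma].
\end{align}
Because $D_iF=D_i\cR+2U_i[\Gamma]$,
\begin{align*}
\Theta&=\sum_i\rho_iD_i\cR+2\sum_iU_i[\Gamma]\rho_i+\sum_iU_i[J]D_i\cR\\
&\quad+2\Bigl(\sum_iU_i[J]U_i[\Gamma]-Q[J*\Gamma]\Bigr).
\end{align*}
Lemmas~\ref{lem:summable} and~\ref{lem:cross} show that $\Var(\Theta)\le\ell^Cn$.

We next compute the mean of $\Theta$. Put $g(\lambda)=\lambda^3/(1-2\ii s\lambda)$ for real $\lambda$. By \eqref{eq:Xi}, \eqref{eq:QQ}, \eqref{eq:cross-mean}, and \eqref{eq:Gamma-hat},
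\begin{align*}
\E\Theta=\E[\Xi F]
&=\sigma^2+2\ii s\,\E\bigl[Q[J*\Gamma](Q+\cR)\bigr]\\
&=\sigma^2+4\ii s\Bigl(1-\frac1n\Bigr)\sum_\omega g(\widehat\Gamma(\omega))+O(\ell^C|s|n).
\end{align*}
We have $|g(\lambda)|\le|\lambda|^3$ and $|g'(\lambda)|\le4\lambda^2$. Hence \eqref{eq:Gamma-hat} gives
\begin{gather*}
\frac1n\sum_\omega|g(\widehat\Gamma(\omega))|\le CL^2\log n,
\qquad
\sum_{|\omega|>\varepsilon}|g(\widehat\Gamma(\omega))|\le C\varepsilon^{-2}n\log n,\\
\sum_{|\omega|\le\varepsilon}|g(\widehat\Gamma(\omega))-g(\lambda_\omega)|
\le C\sum_{|\omega|\le\varepsilon}\lambda_\omega^2\le Cn\log n.
\end{gather*}
Since $\varphi'(s)=\ii\,\E[Fe^{\ii sF}]$, equation \eqref{eq:stein-identity} becomes
\begin{align}\label{eq:ode}
\varphi'(s)=-\Bigl(s\sigma^2+4\ii s^2\sum_{|\omega|\le\varepsilon}
\frac{\lambda_\omega^3}{1-2\ii s\lambda_\omega}\Bigr)\varphi(s)
+O\bigl(\ell^C(|s|\sqrt n+s^2n)\bigr).
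\end{align}

On the other hand,
\begin{align*}
\psi(s)=e^{-s^2L^4\varsigma_n^2/2}
\prod_{[\omega]:\,|\omega|\le\varepsilon}
\frac{e^{-2\ii s\lambda_\omega}}{1-2\ii s\lambda_\omega}.
\end{align*}
Logarithmic differentiation shows that $\psi$ solves \eqref{eq:ode} with no error term. It does not vanish, and $|\psi(s)|$ is nonincreasing in $|s|$. Integrating the derivative of $\varphi/\psi$ gives, for $s\ge0$,
\begin{align*}
|\varphi(s)-\psi(s)|
\le\ell^C\int_0^s\frac{|\psi(s)|}{|\psi(u)|}(u\sqrt n+u^2n)\dd u
\le\ell^C(s^2\sqrt n+s^3n).
\end{align*}
Negative $s$ follow by complex conjugation.
\end{proof}

\subsection{Conditional normal approximation}

We use Stein's bound in the following form \cite[Chapter~3]{NP12}. Suppose that $U$ is centered with variance $v>0$, and that $\E[Uf(U)]=\E[\mathsf Tf'(U)]$ for every $C^1$ function $f$ with bounded derivative. Then $\E\mathsf T=v$ and
\begin{align}\label{eq:stein}
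\dTV(U,\sqrt v\,\sN)\le\frac{2\sqrt{\Var(\mathsf T)}}v.
\end{align}
The construction of $\mathsf T$ by integration by parts goes back to \cite{CPU94,Cha09}.

Divide $\T_L$ into congruent cubes of side $\tau\in[\ell^{C_0+1},2\ell^{C_0+1}]$, with $C_0$ from Lemma~\ref{lem:replacement}. Let $\cB$ be the $\sigma$-field recording which cube contains each $X_i$. Write $\E_\cB$ and $\Var_\cB$ for the conditional mean and variance. In this subsection, $X'$ is a conditionally independent copy of $X$ given $\cB$. Thus $|X_i'-X_i|\le\sqrt d\,\tau\le\ell^C$ for every $i$.

\begin{lemma}\label{lem:conditional-variance}
There is $C_2=C_2(d)$ such that $\PP\bigl(\Var_\cB(F)<\ell^{-C_2}n\bigr)\le e^{-c\ell}$.
\end{lemma}

\begin{proof}
Work on the event that $\PP(X\text{ is not good}\mid\cB)\le n^{-5}$. Its complement has probability at most $e^{-c\ell}$, by Lemma~\ref{lem:good} and Markov's inequality.

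Fix $\chi_0\in C_c^\infty((0,1)^d)$ with $\int(\Delta\chi_0)^2=1$. For the cube $o+[0,\tau)^d$, put
\begin{align*}
\chi(x):=\tau^2\chi_0\bigl((x-o)/\tau\bigr),\qquad u:=-\Delta\chi.
\end{align*}
For $i<j$ such that $X_i$ and $X_j$ both lie in this cube, let $P_{ij}=u(X_i)u(X_j)$. Given $\cB$, the variables $P_{ij}$ from all cubes are centered, orthonormal, and bounded by $C$. There are at least $n-n\tau^{-d}\ge n/2$ of them.

Only the terms of $Q$ containing both $X_i$ and $X_j$ correlate with $P_{ij}$. Since $\Gamma*u-\eta*\chi$ is constant,
\begin{align*}
\E_\cB[QP_{ij}]=2\tau^{-2d}\int u\,(\Gamma*u)
=2\tau^{-2d}\int\nabla\chi\cdot(\eta*\nabla\chi)\ge c\tau^{2-d}.
\end{align*}
For the remainder, \eqref{eq:mixed} gives
\begin{align*}
|\E_\cB[\cR P_{ij}]|=|\E_\cB[(\Delta_i\Delta_j\cR)P_{ij}]|
\le C\ell^{C_0}\tau^{-d}\int\Psi+Cn^{-3}\le C\tau^{1-d}.
\end{align*}
Thus $\E_\cB[FP_{ij}]\ge c\tau^{2-d}$. Bessel's inequality yields $\Var_\cB(F)\ge cn\tau^{4-2d}$.
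\end{proof}

\begin{lemma}\label{lem:smoothing}
Put $F^\circ:=\E_\cB F+\max\{\Var_\cB(F),\ell^{-C_2}n\}^{1/2}\,\sN$. Then
\begin{align*}
\dTV(F,F^\circ)\le\ell^Cn^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_{nd}$ be the coordinates of $X_1,\ldots,X_n$, in this order, measured from the corners of their cubes. Given $\cB$, they are independent and uniform on $[0,\tau]$. Define
\begin{align*}
\mathsf m_\alpha&:=\E_\cB[F\mid t_1,\ldots,t_\alpha]-\E_\cB[F\mid t_1,\ldots,t_{\alpha-1}],\\
V_\alpha&:=-\int_0^{t_\alpha}\mathsf m_\alpha(t_1,\ldots,t_{\alpha-1},u)\dd u,
\qquad
\mathsf T:=\sum_{\alpha=1}^{nd}V_\alpha\frac{\partial F}{\partial t_\alpha}.
\end{align*}
The function $V_\alpha$ vanishes at $t_\alpha=0$ and at $t_\alpha=\tau$, and $F$ is Lipschitz. Integration by parts in each $t_\alpha$ gives
\begin{align*}
\E_\cB[(F-\E_\cB F)f(F)]=\sum_\alpha\E_\cB[\mathsf m_\alpha f(F)]=\E_\cB[\mathsf Tf'(F)].
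\end{align*}

Suppose that $t_\alpha$ is a coordinate of $X_i$. Then $-\mathsf m_\alpha$ is a conditional expectation of the change in $F$ caused by resampling $t_\alpha$, which moves $X_i$ inside its cube. Moreover, $|V_\alpha|$ is at most $\tau$ times the average of $|\mathsf m_\alpha|$ over $t_\alpha$. By \eqref{eq:first}, $V_\alpha\prec1$.

For $j<i$, the same reasoning bounds $\Delta_jV_\alpha$ by conditional averages of the mixed differences in \eqref{eq:dipole}. Moving points inside their cubes changes $\Psi(X_i-X_j)$ by a factor of at most $\ell^C$. Hence
\begin{align*}
\Delta_jV_\alpha\prec\Psi(X_i-X_j).
\end{align*}
This also holds for $j>i$, when the left side is zero, and for $j=i$, because $\Psi(0)\ge\ell^{-C}$. Next, $\partial F/\partial t_\alpha$ is almost surely a component of $\mathsf g_i$. By \eqref{eq:first} and \eqref{eq:dipole}, for every $j$,
\begin{align*}
\frac{\partial F}{\partial t_\alpha}\prec1,
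\qquad
\Delta_j\frac{\partial F}{\partial t_\alpha}\prec\mathsf h_i\,\Psi(X_i-X_j).
\end{align*}
It follows that $\Delta_j\mathsf T\prec\sum_i\mathsf h_i\Psi(X_i-X_j)$. Cauchy--Schwarz and two uses of the bound on $\sum_l\Psi(X_l-z)$ in \eqref{eq:first} give
\begin{align*}
\sum_j|\Delta_j\mathsf T|^2\prec\sum_{i,j}\mathsf h_i^2\,\Psi(X_i-X_j)\prec\sum_i\mathsf h_i^2.
\end{align*}
The probability that another sample point lies within distance $t$ of $X_i$ is at most $Ct^d$. Since $d>2$, this gives $\E\mathsf h_i^2\le C$. By the conditional Efron--Stein inequality, $\E\Var_\cB(\mathsf T)\le\ell^Cn$.

Apply \eqref{eq:stein} given $\cB$, and average. With Lemma~\ref{lem:conditional-variance}, we obtain
\begin{align*}
\dTV(F,F^\circ)\le e^{-c\ell}+\frac{2\ell^{C_2}}n\bigl(\E\Var_\cB(\mathsf T)\bigr)^{1/2}
\le\ell^Cn^{-1/2}.
\end{align*}
This proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:law} and~\ref{thm:rates}}

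\begin{proof}[Proof of Theorem~\ref{thm:law}]
Lemma~\ref{lem:variance} gives $\varsigma_n^2>0$. Since $F=L^2n(W_n-\E W_n)$, the distance in \eqref{eq:law} equals $\dTV(F,S)$. By Lemma~\ref{lem:smoothing}, it remains to bound $\dTV(F^\circ,S)$.

Let $\varphi^\circ$ be the characteristic function of $F^\circ$. By the definition of $F^\circ$ and Lemma~\ref{lem:variance}, there is $C_3$ such that
\begin{align*}
|\varphi^\circ(s)|+|\psi(s)|\le2\exp\bigl(-\tfrac12s^2n\ell^{-2C_3}\bigr).
\end{align*}
Put $s_0=\ell^{C_3+1}n^{-1/2}$. For $|s|\le s_0$, Lemmas~\ref{lem:characteristic} and~\ref{lem:smoothing} give
\begin{align*}
|\varphi^\circ(s)-\psi(s)|\le2\dTV(F,F^\circ)+|\varphi(s)-\psi(s)|\le\ell^Cn^{-1/2}.
\end{align*}
By Fourier inversion, the densities $p^\circ$ of $F^\circ$ and $p_S$ of $S$ satisfy
\begin{align*}
\|p^\circ-p_S\|_\infty\le\ell^Cn^{-1/2}s_0+e^{-c\ell^2}\le\ell^Cn^{-1}.
\end{align*}

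For an exponential variable $\zeta$ of mean one and $|t|\le1/2$, we have $\E e^{t(\zeta-1)}\le e^{t^2}$. Every coefficient $2\lambda_\omega$ in $S$ is at most $\sigma$, so $\E e^{\pm S/(2\sigma)}\le e^{1/4}$. Hence $\PP(|S|>\ell\sigma)\le Ce^{-\ell/2}$. Since $\sigma\le\ell^C\sqrt n$,
\begin{align*}
\dTV(F^\circ,S)=\int(p_S-p^\circ)_+
\le\PP(|S|>\ell\sigma)+2\ell\sigma\|p^\circ-p_S\|_\infty
\le\ell^Cn^{-1/2}.
\end{align*}
This proves \eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Theorem~\ref{thm:law}, $\dTV(\overline W_n,S/\sigma)\le\ell^Cn^{-1/2}$. We apply Lemma~\ref{lem:edgeworth} to $S/\sigma$. Its largest exponential coefficient and its third cumulant are
\begin{align*}
a_*=\frac{L^2}{2\pi^2\sigma},
\qquad
\kappa=\frac{L^6}{8\pi^6\sigma^3}\sum_{0<|k|\le K_n}|k|^{-6}.
\end{align*}
Since $d\ge4$, we have $\sigma^2/L^4\ge\Var(Z_{K_n})\to\infty$. Thus $a_*\to0$.

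If $d\ge6$, the lattice sum is at most $CL^{d-6}\log n$. Lemma~\ref{lem:variance} then gives $\kappa\le\ell^Cn^{-1/2}$, and Lemma~\ref{lem:edgeworth} gives $\dTV(S/\sigma,\sN)\le C\kappa$. This proves the first assertion.

If $d\in\{4,5\}$, then $\kappa_n$ is a fixed multiple of $a_*^3$, and $0\le\kappa_n-\kappa\le C\kappa_nK_n^{d-6}$. By Lemma~\ref{lem:variance},
\begin{align*}
\ell^{-C}L^{6-3d/2}\le\kappa_n\le\ell^CL^{6-3d/2}.
\end{align*}
It follows that $\kappa_n-\kappa\le\ell^Cn^{-1/2}$ and $\kappa_n^{4/3}\ge\ell^{-C}n^{-2/5}$. The left side of \eqref{eq:edgeworth} is therefore at most
\begin{align*}
\ell^Cn^{-1/2}+Ca_*\kappa\le C\kappa_n^{4/3}.
\end{align*}
The function $(1-x^2)e^{-x^2/2}$ has derivative $(x^3-3x)e^{-x^2/2}$, supremum norm $1$, and total variation $2+8e^{-3/2}$. Since $\kappa_n\to0$, \eqref{eq:exact} follows from \eqref{eq:edgeworth}. The stated orders of $\kappa_n$ follow from \eqref{eq:known}.
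\end{proof}

\appendix

\section{Radii of the cells}\label{app:radius}

For random samples, displacement bounds are available through harmonic approximation; see \cite{GHO21,GH22,GKT26} and \cite[Appendix~A]{Fen26}. We need a deterministic version under the single assumption $\|\Gamma*\nu\|_\infty\le\ell$, and we obtain it by compactness.

We use the theorem of J\"orgens, Calabi, and Pogorelov for generalized solutions; see \cite[Chapter~4]{Fig17} and \cite{CL03}. It states that if $U:\R^d\to\R$ is convex and its subdifferential satisfies $|\partial U(E)|=|E|$ for all Borel sets $E$, then $U$ is a quadratic polynomial.

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Put $D=\|\nabla\phi\|_\infty$ and $u=\Gamma*\nu$, so that $\|u\|_\infty\le\ell$. For smooth $g$ on $\T_L$ of mean zero, $\int g\dd\nu=\int g\circ T$. Taylor's formula gives
\begin{align*}
\Bigl|\int g\dd\nu+\int\phi\,\Delta g\Bigr|
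\le D^2\int_{\T_L}\sup_{B_D(y)}|\nabla^2g|\dd y.
\end{align*}
Let $\tau\ge\max\{D,1\}$, and take for $g$ the translates of $\Gamma_\tau$ and of its first derivatives. Since $\Gamma_\tau*\nu=\eta_\tau*u$, \eqref{eq:Gamma} yields
\begin{align}\label{eq:averaged-potential}
\|\theta_\tau*\phi\|_\infty\le\ell+CD^2\log n,
\qquad
\|\theta_\tau*\nabla\phi\|_\infty\le\frac{C(\ell+D^2)}\tau.
\end{align}

Suppose that $D>\ell$ for a sequence of regular measures with $n\to\infty$. After a translation, $\phi$ is differentiable at the origin and $|\nabla\phi(0)|\ge D/2$. On $\R^d$, consider the convex functions
\begin{align*}
\Phi_n(y):=\frac{|y|^2}2+\frac{\phi(Dy)-\phi(0)}{D^2}.
\end{align*}
They satisfy $|\nabla\Phi_n(y)-y|\le1$. Along a subsequence they converge locally uniformly to a convex function $\Phi$. By convexity, their subgradients converge to $\nabla\Phi$ wherever $\Phi$ is differentiable. In particular, $|\nabla\Phi(y)-y|\le1$ almost everywhere.

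We claim that $\nabla\Phi$ preserves Lebesgue measure. Let $f\in C_c^\infty(\R^d)$ and $f_D=D^{-d}f(\cdot/D)$, and regard $\nu$ and $u$ as periodic on $\R^d$. Since $\eta*\nu=1-\Delta u$,
\begin{align*}
\int f(\nabla\Phi_n)\dd y=\int f_D\dd\nu
=\int f-\int u\,\Delta f_D+\int(f_D-\eta*f_D)\dd\nu.
\end{align*}
The second term is $O_f(\ell/D^2)$. The third is $O_f(1/D)$, because a ball of radius $t$ has $\nu$-mass at most $C(t+D)^d$. Both tend to zero, and dominated convergence proves the claim.

The Legendre transform $\Phi^*$ is finite on $\R^d$, and for every Borel set $E$,
\begin{align*}
|\partial\Phi^*(E)|=|\{y:\nabla\Phi(y)\in E\}|=|E|.
\end{align*}
Hence $\Phi^*$ is a quadratic polynomial with Hessian of determinant one, and so is $\Phi$. The affine map $\nabla\Phi(y)-y$ is bounded, so it equals a constant vector $e$. Since $\nabla\Phi_n(0)\to e$, we have $|e|\ge1/2$.

For fixed $M\ge1$, dominated convergence gives $D^{-1}(\theta_{MD}*\nabla\phi)(0)\to e$. The second bound in \eqref{eq:averaged-potential} then shows that $|e|\le C/M$. This is a contradiction for large $M$.

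Thus $D\le\ell$ for all large $n$, which means that $\Omega_a\subseteq B_\ell(a)$. Take $\tau=\ell$ in \eqref{eq:averaged-potential}. Since $|\phi-\theta_\ell*\phi|\le2\ell D$, we obtain $\|\phi\|_\infty\le C\ell^3$. Finally, $w_a=2\phi(y)+|y-a|^2$ for $y\in\Omega_a$, which bounds the weights.
\end{proof}

\section{Weighted sums of exponential variables}\label{app:edgeworth}

The following expansion is classical in form. For the role of the third cumulant in total variation rates on a Wiener chaos, see \cite{NP15}.

\begin{lemma}\label{lem:edgeworth}
Let $U=\sum_ja_j(\zeta_j-1)+b\sN$ be a finite sum, where the $\zeta_j$ are independent exponential variables of mean one, $a_j>0$, and $\sum_ja_j^2+b^2=1$. Put $\kappa=2\sum_ja_j^3$, and suppose that $a_*:=\max_ja_j\le1/10$. Then the density $p_U$ of $U$ satisfies
\begin{align*}
\int_\R\Bigl|p_U(x)-\Bigl(1+\frac\kappa6(x^3-3x)\Bigr)
\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Bigr|\dd x\le Ca_*\kappa,
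\end{align*}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $\psi_U(t)=\E e^{\ii tU}=e^{-t^2/2+h(t)}$, where $h(0)=0$. Then $\operatorname{Re}h\ge0$ and
\begin{align*}
h'(t)=-\ii t^2\sum_j\frac{a_j^3}{1-\ii ta_j}.
\end{align*}
Hence $|h'(t)|\le\kappa t^2$ and $|h'(t)+\ii\kappa t^2/2|\le a_*\kappa|t|^3$ for all real $t$. The function $x\mapsto x^{-1}\log(1+t^2x)$ is nonincreasing and bounded by $t^2$, so
\begin{align*}
e^{-t^2/2}\le|\psi_U(t)|=e^{-b^2t^2/2}\prod_j(1+t^2a_j^2)^{-1/2}
\le(1+t^2/100)^{-50}.
\end{align*}

The difference of densities in the statement has Fourier transform
\begin{align*}
E(t):=\psi_U(t)-e^{-t^2/2}(1-\ii\kappa t^3/6),
\end{align*}
and
\begin{align*}
E'(t)=-tE(t)+h'(t)\bigl(\psi_U(t)-e^{-t^2/2}\bigr)
+e^{-t^2/2}\bigl(h'(t)+\ii\kappa t^2/2\bigr).
\end{align*}
Since $\operatorname{Re}h\ge0$, we have $|e^h-1|\le|h||e^h|$ and $|e^h-1-h|\le|h|^2|e^h|$. Using also $\kappa\le2a_*$, we obtain
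\begin{align*}
|E(t)|+|E'(t)|\le Ca_*\kappa\,(1+|t|)^7(1+t^2/100)^{-50}.
\end{align*}
By Cauchy--Schwarz and Plancherel's theorem, the $L^1$ norm in question is at most $C(\|E\|_2+\|E'\|_2)\le Ca_*\kappa$.
\end{proof}

\end{document}
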